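# The price of an unknown dimension in big data ergodic diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an ergodic diffusion whose drift contains an unknown linear combination of the first $q$ elements of an orthonormal dictionary, where $q$ may exceed the number of observations or be infinite. The combination lies in a Sobolev ball of order $k\ge2$, the diffusion coefficient is unknown, and the process is observed on $[0,T]$ with step $\delta\le1/T$. Galtchouk and Pergamenshchikov stated that projecting a nonparametric estimator on the dictionary estimates the coefficients efficiently without knowledge of $q$. We show that this fails for some incomplete dictionaries. For every estimator built without the dictionary, there is a smooth dictionary on which its projection loses a factor of almost $T^{1/(2k+1)}$ along a sequence of times. We then construct a procedure which uses neither $q$ nor the regularity and is efficient for every dictionary whose effective dimension tends to infinity. Finally, for $\delta\le T^{-6/5}$, we prove that the additive price of not knowing $q$, in the worst case over dictionaries, has the exact order $T^{-1}\ln T$.

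**Keywords** Adaptive drift estimation · Asymptotic efficiency · Big data models · Lower bounds · Pinsker constant · Sharp oracle inequality

**Mathematics Subject Classification** Primary 62M05; Secondary 62G05 · 62C20

## 1 Introduction

### 1.1 Problem

We consider the model of Galtchouk and Pergamenshchikov (2022), cited below as GP:

$$dy_t=\big(\psi_0(y_t)+f(y_t)\big)dt+b(y_t)\,dW_t,\qquad f=\sum_{j=1}^q\beta_j\psi_j,\qquad 0\le t\le T.\tag{1.1}$$

The initial value $y_0$ is fixed and $\psi_0$ is known. The *dictionary* $(\psi_j)_{j\ge1}$ is a known orthonormal sequence in $L_2(I)$, $I=[x_0,x_1]$, extended by zero outside $I$. The coefficients $\beta_j$, the dimension $q\le\infty$ and the function $b$ are unknown. One observes $y_{t_j}$ at $t_j=j\delta$, $0\le j\le N=T/\delta$. The big data case is $q>N$. For $\vartheta=(f,b)$ the risk is

$$\mathcal R^q_\vartheta(\widehat\beta)=\mathbf E_\vartheta\sum_{j\le q}(\widehat\beta_j-\beta_j)^2 .$$

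We ask how small this risk can be for a given dictionary, and how much is lost by not knowing $q$.

### 1.2 Motivations

Efficient drift estimation in the sense of Pinsker (1980) was developed for continuous observations by Dalalyan and Kutoyants (2002), Dalalyan (2005) and Galtchouk and Pergamenshchikov (2011). GP extended it to discrete data and unknown $b$. They then projected their estimator on the dictionary and stated (Theorem 5.7 there) that the resulting coefficients are efficient. Unlike the method of Fujimori (2019), this requires no sparsity, and it does not use $q$.

However, the argument uses Parseval's identity, which requires the estimation error to lie in the span of the dictionary. For an incomplete dictionary the parameter set is a section of the Sobolev ellipsoid, and its axes are in general not those of the Fisher information. In regression, the linear minimax problem for such sets goes back to Pilz (1986), and Pathak et al. (2024) found the minimax risk up to a constant factor. Remainder bounds in Pinsker's theorem for sequence models were given by Belitser and Levit (1995) and Allard (2025).

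For ordered linear smoothers, the additive cost of adaptation was bounded by Kneip (1994). Chernousova et al. (2013) reduced it to a logarithmic multiple of the noise variance, and Bellec and Yang (2019) to a bounded multiple. A logarithmic cost is known to be necessary for some unordered families (Bellec 2018). Since the models (1.1) are nested in $q$, one might expect adaptation to $q$ to cost only $O(1/T)$. We show that it can cost $T^{-1}\ln T$, and that for $\delta\le T^{-6/5}$ it never costs more.

### 1.3 Key ideas

Nested models need not have ordered minimax filters. If the dictionary is listed in blocks of *decreasing* frequency, each new block takes over as the least favourable one. We choose the blocks so that knowing the active one gains $T^{-1}\ln T$, while the data cannot identify it. Hiding a signal in one of many blocks is a familiar device in adaptive testing (Spokoiny 1996).

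For the upper bound, we index the models by their minimax risks rather than by $q$. This leaves polynomially many filters, however large $q$ is. We combine them by $Q$-aggregation (Dai et al. 2014; Bellec 2018).

We pass between the diffusion and Gaussian models by completing the observed information to a non-random level. This is in the spirit of the sequential method of GP and of Dalalyan and Reiß (2006).

### 1.4 Organization of the paper

Section 2 gives the conditions and the benchmark risk. Sections 3 and 4 construct the procedure. The main results are stated in Sect. 5. Section 6 treats three Gaussian problems, from which the results are derived in Sect. 7. The Appendix contains the technical proofs.

## 2 Main conditions and the Pinsker functional

Let $\|\cdot\|$ be the norm of $L_2(I)$, or the operator norm, and let $\|\cdot\|_F$ be the Frobenius norm. Put $\|f\|_k^2=\sum_{i\le k}\|f^{(i)}\|^2$. Let $V_q$ be the closed span of $(\psi_j)_{1\le j\le q}$, with $V_0=\{0\}$, and set

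$$\mathcal E_{q,k,r}=\{f\in V_q\cap H_0^k(I):\ \|f\|_k^2\le r\},\qquad \Theta_{q,k,r}=\mathcal E_{q,k,r}\times\mathcal B .$$

Here $\mathcal B$ consists of the functions $b\in C^2(\mathbb R)$ with $|b|\ge b_{\min}>0$ and $|b|,|b'|,|b''|\le b_{\max}$. We assume throughout:

$\mathbf A_1$) *The function $\psi_0$ is Lipschitz and $\limsup_{|y|\to\infty}\psi_0(y)/y<0$.*

$\mathbf A_2$) *The step satisfies $\delta\le1/T$. The integer $k\ge2$ and the radius $r>0$ are fixed.*

For large $T$ these conditions follow from those of the efficiency theorems of GP. The constants $c,C>0$ and the meaning of "large $T$" depend only on $\psi_0,y_0,I,\mathcal B,k,r$. **They do not depend on the dictionary or on $q$.**

The invariant density is $p_\vartheta(x)\propto b^{-2}(x)\exp\big(2\int_0^x(\psi_0+f)b^{-2}\big)$. Put $w_\vartheta=p_\vartheta/b^2$. This formula shows that, for $\|f\|_k^2\le r$, on $I$

$$0<w_*\le w_\vartheta\le w^*,\qquad |\ln (w_{(f,b)}/w_{(0,b)})|\le C\|f\|,\tag{2.1}$$

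where $w_*$ and $w^*$ are constants.

For a bounded set $E$ in a Hilbert space, let $\mathcal C(E)$ be the convex hull of $\{f\otimes f:f\in E\}$. For a self-adjoint operator $\Sigma$ with $0<\sigma^2/\kappa\le\Sigma\le\sigma^2$, define

$$\Phi(\Omega,\Sigma)=\inf_K\operatorname{tr}\big[(\mathrm{Id}-K)\Omega(\mathrm{Id}-K)^\top+K\Sigma K^\top\big],\qquad \Psi(E,\Sigma)=\sup_{\Omega\in\mathcal C(E)}\Phi(\Omega,\Sigma).$$

The following facts are standard.

**Lemma 2.1**

(i) *The infimum is attained at $K=\Omega(\Omega+\Sigma)^{-1}$, and $\|K\|\le\sqrt\kappa$. If $G$ is the compression of $\Sigma^{-1}$ to the range of $\Omega$, then $\Phi=\operatorname{tr}(\Omega^{-1}+G)^{-1}$, computed on that range.*

(ii) *$\Psi$ increases with $E$ and $\Sigma$. For $a\ge1$, both $\Psi(\sqrt aE,\Sigma)$ and $\Psi(E,a\Sigma)$ are at most $a\Psi(E,\Sigma)$. The value of $\Psi$ on a union of nested sets is the supremum of its values on these sets.*

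(iii) *In finite dimension there is a matrix $K=K(E,\Sigma)$ with $\|K\|\le\sqrt\kappa$ and*

$$\sup_{\theta\in E}|K\theta-\theta|^2+\operatorname{tr}K\Sigma K^\top=\Psi(E,\Sigma).$$

***Proof*** Completing the square gives the formulas in (i). The norm bound holds because $\Sigma^{-1/2}K\Sigma^{1/2}$ is a symmetric contraction. Part (ii) follows from the definition, since each $\Omega$ involves finitely many points of $E$.

For (iii), let $\Omega_*$ maximize $\Phi$ on the closure of $\mathcal C(E)$. Take the corresponding $K$ and put $B=\mathrm{Id}-K$. The derivative of $\Phi$ at $\Omega_*$ in the direction $\theta\theta^\top-\Omega_*$ is $|B\theta|^2-\operatorname{tr}B\Omega_*B^\top$, and it is nonpositive for $\theta\in E$. Hence $\sup_E|B\theta|^2=\operatorname{tr}B\Omega_*B^\top$. □

Regarding $w_\vartheta$ as a multiplication operator on $L_2(I)$, we define the benchmark risk and the *effective dimension* by

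$$\Psi^q_T(\vartheta)=\Psi\big(\mathcal E_{q,k,r},(Tw_\vartheta)^{-1}\big),\qquad d=d_T(q)=2+T\,\Psi\big(\mathcal E_{q,k,r},T^{-1}\mathrm{Id}\big).$$

They satisfy

$$c(d-2)\le T\Psi_T^q(\vartheta)\le Cd,\qquad d\le CT^{1/(2k+1)}\le CT^{1/5}.\tag{2.2}$$

The first part follows from (2.1). For the second, take for $K$ the projection on the first $\lceil T^{1/(2k+1)}\rceil$ trigonometric functions.

Put $\iota=2k/(2k+1)$ and $l_*=((2k+1)r)^{1-\iota}\big(k/(\pi(k+1))\big)^\iota$.

**Proposition 2.2** *Fix $\vartheta$ and let $T\to\infty$. For a complete dictionary,*

$$\Psi^\infty_T(\vartheta)\sim l_*(J/T)^\iota,\qquad J=\int_I\frac{dx}{w_\vartheta(x)}.$$

*For the dictionary of normalized cosines $\cos(2\pi j(x-x_0)/|I|)$, $j\ge0$, the same holds with*

$$J=\int_I\frac{dx}{w_\vartheta(x)+w_\vartheta(x_0+x_1-x)} .$$

***Remark 2.1*** The first case is the constant of GP. In the second, $J$ is less than half of its first value unless $w_\vartheta$ is symmetric. Thus a dictionary does more than remove coordinates: it allows information from different places to be pooled. The proof is in Appendix A.3.

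## 3 Regression model

Put $N_0=\lceil T^{4/5}/\delta\rceil$, $T_0=N_0\delta$ and $T_1=T-T_0$. Let $\bar y_t=y_{t_{j-1}}$ for $t_{j-1}\le t<t_j$. Divide $I$ into $\lceil T^{1/3}\rceil$ equal cells, and on each cell $B$ estimate $b^2$ by

$$\widehat a=\frac{\sum_{j\le N_0}\mathbf 1_B(y_{t_{j-1}})(y_{t_j}-y_{t_{j-1}})^2}{\delta\sum_{j\le N_0}\mathbf 1_B(y_{t_{j-1}})}.\tag{3.1}$$

Outside $I$ put $\widehat a=1$.

Let $\phi$ be the vector of the first $D=\lceil T^{3/10}\rceil$ functions $\sqrt{2/|I|}\sin(\pi j(x-x_0)/|I|)$, extended by zero outside $I$. Let $\Pi$ be the projection on their span, which we identify with $\mathbb R^D$. Define

$$\widehat G_{s,t}=\int_s^t\frac{\phi\phi^\top}{\widehat a}(\bar y_u)\,du,\qquad \widehat\Sigma=\frac{T_0}{T_1}\widehat G_{0,T_0}^{-1},\qquad Y=\widehat G_{T_0,T}^{-1}\int_{T_0}^T\frac{\phi}{\widehat a}(\bar y_u)\big(dy_u-\psi_0(\bar y_u)du\big).$$

These integrals are finite sums computed from the data. If a division or inversion is impossible, all estimators below are set to zero.

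Put $\mathbf H=\int_I\phi\phi^\top w_\vartheta\,dx$ and $\mathcal F_t=\sigma\{y_u:u\le t\}$. We call an event *overwhelming* if its complement has probability $O(T^{-a})$ for every $a>0$, uniformly in $\vartheta$.

**Proposition 3.1** *For large $T$, on an extension of the probability space,*

$$Y=\Pi f+\widehat\Sigma^{1/2}\xi+e,$$

*where $\xi\sim\mathcal N(0,\mathrm{Id})$ is independent of $\mathcal F_{T_0}$. There are overwhelming events $A\subset A_0$, with $A_0\in\mathcal F_{T_0}$, such that:*

(i) *$\|T\widehat\Sigma-\mathbf H^{-1}\|\le CT^{-1/5}$ on $A_0$;*

(ii) *if a matrix $K$ is $\mathcal F_{T_0}$-measurable, and $\|K\|^2\le\nu_0$, $\|K\|_F^2\le\nu_1$ on $A_0$, then*

$$\mathbf E_\vartheta|Ke|^2\mathbf 1_A\le C\nu_0(\delta+T^{-6/5})+C\nu_1T^{-7/5}.$$

The proof is in Appendix A.2. Taking $K=\mathrm{Id}$ gives $\mathbf E_\vartheta|e|^2\mathbf 1_A\le C/T$.

## 4 Model aggregation

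For $\alpha=(l,a,m,i)\in\{1,\dots,\lfloor T\rfloor\}^4$, let $E_\alpha$ be the union of the sets $\Pi\mathcal E_{q,l,a/m}$ over all $0\le q\le\infty$ such that

$$\Psi(\Pi\mathcal E_{q,l,a/m},\widehat\Sigma)\le i/T .$$

These sets are nested, so Lemma 2.1 gives

$$\Psi(E_\alpha,\widehat\Sigma)\le i/T.\tag{4.1}$$

Put $K_\alpha=K(E_\alpha,\widehat\Sigma)$ and $x_\alpha=2\ln(l\,a\,m\,i)$. Then $\sum_\alpha \exp(-x_\alpha)<8$.

Let $\widehat\sigma^2=\|\widehat\Sigma\|$ and $\widehat\kappa=\|\widehat\Sigma\|\,\|\widehat\Sigma^{-1}\|$. For a probability vector $\lambda=(\lambda_\alpha)$, set $\widehat\theta_\lambda=\sum_\alpha\lambda_\alpha K_\alpha Y$ and

$$\mathcal J(\lambda)=|\widehat\theta_\lambda-Y|^2+\sum_\alpha\lambda_\alpha\Big(2\operatorname{tr}K_\alpha\widehat\Sigma+\tfrac12|K_\alpha Y-\widehat\theta_\lambda|^2+c_0\widehat\kappa\widehat\sigma^2x_\alpha\Big),\tag{4.2}$$

where $c_0$ is the absolute constant of Proposition 6.1. Let $\widehat\lambda$ minimize $\mathcal J$ and put $\widehat\theta=\widehat\theta_{\widehat\lambda}$. Let $\widehat f$ be the projection of $\widehat\theta^\top\phi$ on the ball $\{\|f\|\le T\}$. Our estimator is

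$$\beta_j^*=(\psi_j,\widehat f),\qquad j\ge1.\tag{4.3}$$

It uses the dictionary and $\psi_0$, but none of $q,k,r,b$. We make no claim about its computational cost.

## 5 Main results

In all lower bounds below, estimators may use the whole path $(y_t)_{t\le T}$ and the values of $k,r,b$.

**Failure of the projection method.** Given an $L_2(I)$-valued drift estimator $\widehat S_T$, put $\widetilde\beta_j=(\psi_j,\widehat S_T-\psi_0)$.

**Theorem 5.1** *Let $(\widehat S_T)$ be any family of estimators that does not depend on the dictionary. Fix $b\in\mathcal B$ and a function $g(T)\to\infty$. There are a dictionary in $C_c^\infty(I)$, independent of $T$, and a sequence of times $T\to\infty$ along which*

$$\sup_{f\in\mathcal E_{\infty,k,r}}\mathcal R^\infty_\vartheta(\widetilde\beta)\ge\frac{T^{-\iota}}{g(T)},\qquad\text{whereas}\qquad\sup_{\vartheta\in\Theta_{\infty,k,r}}\mathcal R^\infty_\vartheta(\beta^*)\le\frac{Cg(T)}{T}.$$

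***Remark 5.1*** The theorem applies to the estimator of GP, whose normalizing factor is bounded above and below. For this dictionary, the efficiency ratio in their Theorem 5.7 is $O(g^2(T)T^{-1/(2k+1)})$ along a sequence, so for slowly growing $g$ it does not tend to one. That statement therefore needs an additional hypothesis, such as completeness. The example does not concern their nonparametric results.

**Efficiency for arbitrary dictionaries.**

**Theorem 5.2** *For large $T$, every dictionary, every $q\le\infty$ and every $\vartheta\in\Theta_{q,k,r}$,*

$$\mathcal R^q_\vartheta(\beta^*)\le\Psi_T^q(\vartheta)+\frac CT\big(\ln d+\sqrt{\delta Td}\,\big).\tag{5.1}$$

*If $q,k,r$ are known, there is an estimator based on the discrete data that satisfies (5.1) with $\ln d$ replaced by $1$.*

**Theorem 5.3** *For large $T$, every dictionary, every $q\le\infty$, every $b\in\mathcal B$ and every estimator $\widehat\beta$, which may depend on $q$,*

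$$\sup_{f\in\mathcal E_{q,k,r}}\big(\mathcal R_\vartheta^q(\widehat\beta)-\Psi_T^q(\vartheta)\big)\ge-\frac{C\ln d}{T}.$$

Together with (2.2), these two theorems give the efficiency property.

**Corollary 5.4** *Let the dictionary and $q$ depend on $T$ in any way such that $d\to\infty$. Then*

$$\lim_{T\to\infty}\ \inf_{\widehat\beta}\sup_{\vartheta\in\Theta_{q,k,r}}\frac{\mathcal R^q_\vartheta(\widehat\beta)}{\Psi^q_T(\vartheta)}=\lim_{T\to\infty}\ \sup_{\vartheta\in\Theta_{q,k,r}}\frac{\mathcal R^q_\vartheta(\beta^*)}{\Psi^q_T(\vartheta)}=1 .$$

**The price of the unknown dimension.** The term $\ln d$ in (5.1) cannot be reduced.

**Theorem 5.5** *There is a constant $m_0$ with the following property. For large $T$ and each integer $m_0\le m\le T^{1/(8k)}$, there are a dictionary and dimensions $N<q_1<\dots<q_m$, with $\psi_1,\dots,\psi_{q_m}\in C_c^\infty(I)$ and $d_T(q_i)\le m^2$, such that*

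$$\max_{i\le m}\ \sup_{f\in\mathcal E_{q_i,k,r}}\big(\mathcal R_\vartheta^{q_i}(\widehat\beta)-\Psi_T^{q_i}(\vartheta)\big)\ge\frac{c\ln m}{T}\tag{5.2}$$

*for every $b\in\mathcal B$ and every estimator $\widehat\beta$ not depending on $q$. Moreover, there is one dictionary, independent of $T$, for which (5.2) holds with $m=\lfloor T^{1/(8k)}\rfloor$ along a sequence $T\to\infty$.*

Put $\varrho_q(\widehat\beta)=\sup_{\vartheta\in\Theta_{q,k,r}}(\mathcal R^q_\vartheta(\widehat\beta)-\Psi_T^q(\vartheta))$. For a given dictionary, the price of not knowing $q$ is

$$\Delta_T=\inf_{\widehat\beta}\ \sup_{q\le\infty}\Big(\varrho_q(\widehat\beta)-\inf_{\check\beta}\varrho_q(\check\beta)\Big),$$

where both infima are over estimators based on the discrete data.

**Corollary 5.6** *If $\delta\le T^{-6/5}$, then for large $T$*

$$\frac{c\ln T}{T}\le\sup_{(\psi_j)}\Delta_T\le\frac{C\ln T}{T}.$$

***Proof*** By (2.2), $\delta Td\le C$. Theorems 5.2 and 5.3 give $\varrho_q(\beta^*)\le CT^{-1}\ln T$ and $-CT^{-1}\ln T\le\inf\varrho_q\le C/T$ for all $q$. This proves the upper bound. The lower bound follows from $\inf\varrho_q\le C/T$ and Theorem 5.5 with $m=\lfloor T^{1/(8k)}\rfloor$. □

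## 6 Properties of the Gaussian model

The first result follows the argument of Bellec (2018), with correlated noise and an additional error term.

**Proposition 6.1** *There is an absolute constant $c_0$ with the following property. Let $Y=\theta+\varepsilon+e$, where $\varepsilon\sim\mathcal N(0,\Sigma)$, $\sigma^2/\kappa\le\Sigma\le\sigma^2$, and $e$ is any random vector. Let $\widehat\theta$ be given by (4.2) with non-random $\Sigma,\sigma,\kappa,K_\alpha$, where $\|K_\alpha\|\le\sqrt\kappa$. Then, for each $\alpha_0$,*

$$|\widehat\theta-\theta|^2\le|K_{\alpha_0}Y-\theta|^2+c_0\kappa\big(\sigma^2(x_{\alpha_0}+Z)+|e|^2\big),$$

*where $Z\ge0$ is a function of $\varepsilon$ whose mean is bounded by an absolute constant.*

***Proof*** The function $\mathcal J(\lambda)-|\widehat\theta_\lambda|^2/2$ is affine on the simplex. So the value of $\mathcal J$ at the vertex $\alpha_0$ is at least $\mathcal J(\widehat\lambda)+|\widehat\theta-K_{\alpha_0}Y|^2/2$. Rearranging, we get

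$$|\widehat\theta-\theta|^2-|K_{\alpha_0}Y-\theta|^2\le c_0\kappa\sigma^2x_{\alpha_0}+\max_\alpha(U_\alpha-c_0\kappa\sigma^2x_\alpha),$$

where, with $B=K_\alpha-K_{\alpha_0}$,

$$U_\alpha=2(\varepsilon+e)^\top BY-2\operatorname{tr}B\Sigma-|BY|^2/2 .$$

Put $v=B(\theta+\varepsilon)$. Since $\|B\|^2\le4\kappa$,

$$U_\alpha\le2(\varepsilon^\top v-\operatorname{tr}B\Sigma)+2|B^\top\varepsilon|\,|e|-|v|^2/8+5\kappa|e|^2 .$$

Let $s^2=\mathbf E|v|^2$, so that $s^2\ge|B\theta|^2+\sigma^2\|B\|_F^2/\kappa$. We use the Gaussian deviation inequalities for quadratic forms and for Lipschitz functions (Boucheron et al. 2013, Example 2.12 and Theorem 5.6). For $x\ge1$, with probability at least $1-4\exp(-x)$ and with an absolute $C$,

$$\varepsilon^\top v-\operatorname{tr}B\Sigma\le C\sqrt\kappa\,(s\sigma\sqrt x+\sigma^2x),\quad|B^\top\varepsilon|\le\sqrt\kappa\,(s+C\sigma\sqrt x),\quad|v|\ge s-C\sigma\sqrt{\kappa x}.$$

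On this event, for a suitable absolute $c_0$,

$$U_\alpha\le-s^2/16+C\sqrt\kappa\,s(\sigma\sqrt x+|e|)+C\kappa(\sigma^2x+|e|^2)\le c_0\kappa(\sigma^2x+|e|^2).$$

Let $Z$ be the least integer $z\ge1$ for which these events hold for all $\alpha$ with $x=x_\alpha+z$. Then $\mathbf P(Z>z)\le32\exp(-z)$. □

Next we need a form of Pinsker's lower bound that is uniform over all ellipsoids and covariances. A logarithmic remainder suffices here, and we do not try to optimize it.

**Proposition 6.2** *Let $X\sim\mathcal N(\theta,\Sigma)$ with $\Sigma>0$, and let $E=\{\theta:\theta^\top A\theta\le1\}$ with $A>0$. Put $\sigma^2=\|\Sigma\|$ and $\Psi=\Psi(E,\Sigma)$. Every randomized estimator satisfies*

$$\sup_{\theta\in E}\mathbf E_\theta|\widetilde\theta-\theta|^2\ge\Psi-2\sigma^2\ln(1+\Psi/\sigma^2)-26\sigma^2 .$$

***Proof*** Take $\Omega_*,K,B$ from the proof of Lemma 2.1. Put $\gamma=\mathcal N(0,\Omega_*)$, $Q=\theta^\top A\theta$ and $\lambda=\operatorname{tr}B\Omega_*B^\top\in(0,\Psi]$. We have $B^\top B\le\lambda A$ and $\operatorname{tr}A\Omega_*\le1$. Hence $\operatorname{tr}(\lambda A-B^\top B)\Omega_*=0$. Thus $\mathbf E_\gamma Q=1$, and for $\gamma$-almost all $\theta$ the risk of $KX$ is $\Psi-\lambda(1-Q)$.

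We first bound the mass of the shell $O=\{(1-t)^2<Q\le1\}$, $0<t<1$. Under $\gamma$, the variable $Q-1$ is a centred weighted sum of independent $\chi_1^2$ variables, so its kurtosis is at most $15$. By Hölder's inequality it takes each sign with probability at least $1/60$. The function $F(x)=\gamma(Q\le x^2)$ is log-concave on $(0,\infty)$ by Prékopa's theorem. Also $1/60\le F(1)\le59/60$, and $F(11)\ge120/121$ by Markov's inequality. Therefore

$$\ln\frac{F(1)}{F(1-t)}\ge\frac t{10}\ln\frac{F(11)}{F(1)}\ge0.00085\,t,\qquad\text{and so}\qquad\gamma(O)\ge10^{-5}t .$$

Use the prior $\pi=\gamma(\cdot\,|\,O)$, with posterior mean $\theta^\pi$. Under $\gamma$ the posterior is Gaussian, with mean $KX$ and covariance at most $\Sigma$. Put $h(X)=\gamma(O\,|\,X)$. Jensen's inequality gives, for every vector $v$,

$$\exp\big(v^\top(\theta^\pi-KX)\big)\le\exp(\sigma^2|v|^2/2)/h(X).$$

Hence $|\theta^\pi-KX|^2\le2\sigma^2\ln(1/h(X))$. The law of $X$ under $\pi$ has density $h/\gamma(O)$ with respect to its law under $\gamma$, so $\mathbf E_\pi[1/h(X)]\le1/\gamma(O)$. The Bayes risk is therefore

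$$\mathbf E_\pi|KX-\theta|^2-\mathbf E_\pi|\theta^\pi-KX|^2\ge\Psi-2t\Psi-2\sigma^2\ln(10^5/t).$$

Take $t=\sigma^2/(\sigma^2+\Psi)$. □

The last result is the source of the logarithmic price. For $m\ge2$ put

$$\ell=\lceil\ln m\rceil,\qquad n=8m^2\ell,\qquad\rho_i=(m+i)\ell,\quad0\le i\le m.\tag{6.1}$$

Observe independent vectors $X_l\sim\mathcal N(\theta_l,\mathrm{Id}_n)$, $1\le l\le m$. Under $\mathbf P_i$, let $\theta_l=0$ for $l\ne i$, and let $\theta_i$ be uniform on $\{\pm a_i\}^n$, where $a_i^2=\rho_i/n$. The zero estimator then has risk $\rho_i$.

**Proposition 6.3** *For every randomized estimator, with an absolute constant $C$,*

$$\frac1m\sum_{i=1}^m\Big(\rho_i-\mathbf E_i\sum_{l\le i}|\widetilde\theta_l-\theta_l|^2\Big)\le C\ell\,m^{-3/8}.$$

***Proof*** Let $\mathbf P_0$ be the law of pure noise. The likelihood ratio $L_i$ of the data under $\mathbf P_i$ to $\mathbf P_0$ is a function of $X_i$. Put $Z_i=\sum_{l\ge i}L_l$ and $\mu_i=\mathbf E_i(\theta_i|X_i)$. The sum over $i$ in the statement equals

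$$\sum_i\mathbf E_0\big(2L_i\widetilde\theta_i^\top\mu_i-Z_i|\widetilde\theta_i|^2\big)\le\sum_i\mathbf E_i\big(|\mu_i|^2L_i/Z_i\big).\tag{6.2}$$

The coordinates of $\mu_i$ are $a_i\tanh(a_iX_{ij})$, with $a_i\le1$ and $na_i^4\le\ell/2$. Hence $|\mu_i|^2\le a_i^4|X_i|^2$ and $(\mathbf E_i|\mu_i|^4)^{1/2}\le2\ell$. Also

$$\mathbf E_iL_i=\mathbf E_0L_i^2=\cosh^n(a_i^2)\le\exp(\ell/4).$$

Under $\mathbf P_i$, the variables $L_l$, $l>i$, are independent, with mean one and variance at most $\exp(\ell/4)$. For $i<m$, Chebyshev's inequality gives

$$\mathbf E_i\Big(\frac{L_i}{Z_i}\Big)^2\le\mathbf E_i\frac{L_i}{Z_i}\le\mathbf P_i\Big(\sum_{l>i}L_l<\frac{m-i}2\Big)+\frac{2\,\mathbf E_iL_i}{m-i}\le\frac{6\exp(\ell/4)}{m-i}.$$

For $i=m$ use $L_m/Z_m=1$. By the Cauchy–Schwarz inequality, (6.2) is at most $C\ell\exp(\ell/8)\sqrt m\le C\ell m^{5/8}$. □

## 7 Proofs

We begin with Theorem 5.2, since Theorem 5.1 uses it. The lower bounds rely on Lemmas A.1 and A.2 of the Appendix.

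### 7.1 Proof of Theorem 5.2

Write $\mathcal E=\mathcal E_{q,k,r}$ and $\Psi_T=\Psi_T^q(\vartheta)$. We first show that

$$\Psi\big(\Pi\mathcal E,(T\mathbf H)^{-1}\big)\le\Psi_T+C/T.\tag{7.1}$$

Each element of $\mathcal C(\Pi\mathcal E)$ has the form $\Pi\Omega\Pi$, where $\Omega=\sum_if_i\otimes f_i\in\mathcal C(\mathcal E)$ and $\sum_i\|f_i\|_k^2\le r$. Let $K$ attain $\Phi(\Omega,(Tw_\vartheta)^{-1})$, so that $\|K\|\le C$, and consider the filter $\Pi K\Pi$.

The operator $w_\vartheta^{1/2}\Pi\mathbf H^{-1}\Pi w_\vartheta^{1/2}$ is an orthogonal projection. Hence $\Pi\mathbf H^{-1}\Pi\le w_\vartheta^{-1}$, and the variance term does not increase. For the bias term,

$$\|\Pi K\Pi f_i-\Pi f_i\|\le\|Kf_i-f_i\|+\|K\|\,\|f_i-\Pi f_i\|\le\|Kf_i-f_i\|+CD^{-2}\|f_i\|_k .$$

By Minkowski's inequality, the left side of (7.1) is at most $(\sqrt{\Psi_T}+CT^{-3/5})^2$. Since $\Psi_T\le CT^{-4/5}$, this proves (7.1).

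Take $m=\lceil d\rceil$ and $a=\lceil rm\rceil$, so that $r\le a/m\le r+1/d$. On $A_0$, Proposition 3.1(i), Lemma 2.1(ii) and (2.2) give

$$\Psi(\Pi\mathcal E_{q,k,a/m},\widehat\Sigma)\le(1+C/d)(\Psi_T+C/T)\le\Psi_T+C/T .$$

Let $i$ be the least positive integer for which the left side is at most $i/T$. Put $\alpha_0=(k,a,m,i)$ and $K=K_{\alpha_0}$. This index is $\mathcal F_{T_0}$-measurable. On $A_0$ it is admissible for large $T$, $x_{\alpha_0}\le C\ln d$, and $\theta=\Pi f\in E_{\alpha_0}$. By (4.1), on $A_0$,

$$|K\theta-\theta|^2+\operatorname{tr}K\widehat\Sigma K^\top\le\Psi_T+C/T,\qquad\|K\|\le C,\qquad\|K\|_F^2\le Cd\le CT^{1/5}.$$

Proposition 3.1(ii) now yields

$$\mathbf E_\vartheta|KY-\theta|^2\mathbf 1_A\le\Big(\sqrt{\Psi_T+C/T}+C\sqrt{\delta+T^{-6/5}}\Big)^2\le\Psi_T+\frac CT\big(1+\sqrt{\delta Td}\,\big).\tag{7.2}$$

Apply Proposition 6.1 conditionally on $\mathcal F_{T_0}$. It shows that replacing $KY$ by $\widehat\theta$ in (7.2) costs at most $CT^{-1}\ln d$.

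Next, $\|f-\Pi f\|^2\le CT^{-6/5}$. The projection on the ball does not increase the loss and bounds it by $4T^2$, so $A^c$ contributes $O(1/T)$. Bessel's inequality gives (5.1).

If $q,k,r$ are known, use $K(\Pi\mathcal E,\widehat\Sigma)Y$ in place of $\widehat\theta$. Then (7.2) applies directly. □

### 7.2 Proof of Theorem 5.3

The information depends on $f$, so we first localize near $f=0$ at a cost $O(1/T)$. Put $w_0=w_{(0,b)}$ and $\Psi_0=\Psi^q_T(0,b)$. Choose $\Omega\in\mathcal C(\mathcal E_{q,k,r})$ with

$$\Phi_0:=\Phi(\Omega,(Tw_0)^{-1})\ge\Psi_0-1/T .$$

If $\Omega=0$, the claim holds at $f=0$. Otherwise we work on the finite-dimensional range of $\Omega$, in an $L_2$-orthonormal basis. Let $A$ and $G$ be the matrices of the forms $\|f\|_k^2/r$ and $T\int f^2w_0$. Then $\operatorname{tr}A\Omega\le1$ and $\Phi_0=\operatorname{tr}(\Omega^{-1}+G)^{-1}$. Put

$$\Omega_1=(\Omega^{-1}+G/d)^{-1},\qquad A_1=A+d^2\mathrm{Id},\qquad E_1=\{\theta:\theta^\top A_1\theta\le1\}.$$

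We have $\Omega_1\le\Omega$, $\operatorname{tr}\Omega_1\le d\,\Phi_0$ and $\Phi(\Omega_1,G^{-1})\ge\Phi_0/(1+1/d)$. Since $d^5\le CT$,

$$\operatorname{tr}A_1\Omega_1\le1+Cd^4/T\le1+C/d .$$

Lemma 2.1(ii) and (2.2) give $\Psi(E_1,G^{-1})\ge\Psi_0-C/T$.

The set $E_1$ lies in $\mathcal E_{q,k,r}$, and $\|f\|\le1/d$ on it. By (2.1), $|\ln(w_\vartheta/w_0)|\le C/d$ there, so $\Psi^q_T(\vartheta)\le\Psi_0+C/T$. By Lemma A.2, for $f\in E_1$ the observed information is less than $\Gamma=(1+C/d)G$ on an overwhelming event.

Project the estimator on $E_1$. This does not increase its loss and bounds it by $4$. Lemma A.1(ii) and Proposition 6.2, with $\|\Gamma^{-1}\|\asymp1/T$ and $\Psi(E_1,\Gamma^{-1})\le Cd/T$, give

$$\sup_{f\in E_1}\mathcal R^q_\vartheta(\widehat\beta)\ge\Psi(E_1,\Gamma^{-1})-\frac{C\ln d}T\ge\Psi_0-\frac{C\ln d}T .\qquad\square$$

### 7.3 Proof of Theorem 5.5

Fix $\varphi\in C_c^\infty(0,1)$ with $\int\varphi^2=1$. A *bump of width $h$* is a translate of $h^{-1/2}\varphi(\cdot/h)$. Its squared Sobolev norm is continuous and decreasing in $h$, and is of order $h^{-2k}$ for $h\le1$. Put

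$$\sigma^2=1/(2Tw^*),\qquad\kappa=2w^*/w_* ,$$

so that $(Tw_\vartheta)^{-1}\le\kappa\sigma^2$. By Lemma A.2, on an overwhelming event the observed information of every orthonormal system is less than $\sigma^{-2}\mathrm{Id}$.

*The dictionary.* We use the numbers (6.1). For $1\le i\le m$, block $i$ consists of $n$ bumps, each with squared Sobolev norm $r/(\sigma^2\rho_i)$. The total width of these blocks is at most

$$Cmn(m\ell/T)^{1/(2k)}\le Cm^{-3/4}\ell^{5/4}.$$

So for $m\ge m_0$ they fit disjointly in one half of $I$. In the other half we place block $0$, which consists of $N$ disjoint bumps with squared Sobolev norms at least $r/(\sigma^2\rho_0)$. List the blocks in the order $0,1,\dots,m$, continue the dictionary arbitrarily, and put $q_i=N+in$.

*Known dimension.* Let $f\in\mathcal E_{q_i,k,r}$ have block components $f_0,\dots,f_i$. The supports are disjoint, so

$$\sum_{l\le i}\|f_l\|^2/\rho_l\le\sigma^2 .$$

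Let $K$ be $\lambda=1/(8\kappa m)$ times the projection on block $i$. We have $2\lambda\rho_i\le\ell$, hence $\rho_{i-1}\le(1-\lambda)^2\rho_i$. Thus the squared bias is at most $\sigma^2(1-\lambda)^2\rho_i$, although all earlier blocks are estimated by zero. Therefore

$$\frac{\Psi_T^{q_i}(\vartheta)}{\sigma^2}\le(1-\lambda)^2\rho_i+\kappa n\lambda^2\le\rho_i-\frac{3\ell}{16\kappa}+\frac{\ell}{8\kappa}=\rho_i-\frac\ell{16\kappa}.\tag{7.3}$$

In particular, $d_T(q_i)\le Cm\ell\le m^2$ by (2.2).

*Unknown dimension.* The functions with coefficients $\pm\sigma a_i$ in block $i$ and zero elsewhere belong to $\mathcal E_{q_i,k,r}$. Keep only the coordinates of $\widehat\beta$ in blocks $1,\dots,m$ and clip them to $[-1,1]$. The loss does not increase and is at most $4mn\le CT$. Apply Lemma A.1(ii) with $\Gamma=\sigma^{-2}\mathrm{Id}$, and then Proposition 6.3. For some $i$ and one of these functions,

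$$\mathcal R_\vartheta^{q_i}(\widehat\beta)\ge\sigma^2\big(\rho_i-C\ell m^{-3/8}\big)-CT^{-2}.$$

Subtracting (7.3) proves (5.2), provided $m_0$ is large enough.

*A fixed dictionary.* Carry out the construction in disjoint subintervals of $I$ at successive times $T$, with $m=\lfloor T^{1/(8k)}\rfloor$. List the resulting finite systems one after another. Suppose that $\nu$ functions precede the current system, and shift the $q_i$ by $\nu$. Adding the projection on these functions to $K$ increases the bound (7.3) by at most $\kappa\nu$, and the lower bound on the risk is unchanged. It suffices to choose each time so large that the bumps fit and $\kappa\nu\le\ell/(32\kappa)$. □

### 7.4 Proof of Theorem 5.1

Take disjoint intervals $I_1,I_2,\dots$ in $I$, each of length at most one. We construct inductively times $T^{(i)}\uparrow\infty$ and finite-dimensional spaces $U_i\subset C_c^\infty(I_i)$.

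At step $i$, let $T=T^{(i)}$ be large. Put $h=h_i=T^{-1/(2k+1)}$ and $n=\lfloor|I_i|/(2h)\rfloor$. Place disjoint bumps $\varphi_1,\dots,\varphi_n$ of width $h$ in the left half of $I_i$. Place disjoint bumps $\chi_1,\dots,\chi_n$ of width $1/T$ in the right half.

For a small constant $a>0$, all functions $aT^{-1/2}\sum_j\pm\varphi_j$ satisfy $\|f\|_k^2\le r$, because $nh^{-2k}\le T$. In the Gaussian model with variance $1/(2Tw^*)$ and independent uniform signs, each coordinate has Bayes risk at least $c/T$. We clip the estimated coordinates and use Lemmas A.1(ii) and A.2 as in Sect. 7.3. It follows that for one of these functions, say $f_i$, the error $z=\widehat S_T-\psi_0-f_i$ satisfies

$$\mathbf E_{(f_i,b)}\sum_j(z,\varphi_j)^2\ge cn/T\ge c|I_i|T^{-\iota}.$$

The function $f_i$ is chosen before the dictionary. This is possible because $\widehat S_T$ does not depend on the dictionary.

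For $s=\pm1$, let $U^s$ be the span of $f_i$ and of the orthonormal functions $(\varphi_j+s\chi_j)/\sqrt2$. The squared norms of the projections of $z$ on $U^{+1}$ and $U^{-1}$ add up to at least $\sum_j(z,\varphi_j)^2$. Let $U_i$ be the one with the larger expected squared projection.

We take $T^{(i)}$ so large that

$$c|I_i|/2\ge1/g(T^{(i)}),\qquad3+3r+\sum_{l<i}\dim U_l\le g(T^{(i)}),\qquad h_i^2\le1/T^{(i-1)},$$

the last condition being imposed for $i\ge2$. The dictionary is the concatenation of orthonormal bases of the spaces $U_i$. Then $f_i\in\mathcal E_{\infty,k,r}$, and the loss of $\widetilde\beta$ is at least the squared norm of the projection of $z$ on $U_i$. This proves the first inequality.

Now let $u=\sum_lu_l\in\mathcal E_{\infty,k,r}$ with $u_l\in U_l$, and write $u_i=v_0f_i+\sum_{j\ge1}v_j(\varphi_j+s\chi_j)$. Poincaré's inequality on the support of each bump gives, for $T=T^{(i)}$,

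$$\sum_{j\ge1}v_j^2\le r/T^2,\qquad\sum_{l>i}\|u_l\|^2\le h_{i+1}^2r\le r/T .$$

So the squared distance from $u$ to the span of $U_1,\dots,U_{i-1}$ and $f_i$ is at most $3r/T$. Taking for $K$ the projection on this span gives $d_T(\infty)\le g(T)$. The second inequality follows from Theorem 5.2 and (2.2). □

## Conclusion

Under $\mathbf A_1$)–$\mathbf A_2$), efficient estimation in (1.1) is possible without the dimension and without sparsity whenever the effective dimension tends to infinity. In general the smoothing must depend on the dictionary, since otherwise a power of $T$ can be lost. For $\delta\le T^{-6/5}$, the procedure (4.3) is optimal within $O(T^{-1}\ln d)$ for all dictionaries, and no procedure ignorant of $q$ improves this order uniformly. We have not determined the exact constant in this price, nor whether the term $\sqrt{\delta Td}$ in (5.1) is necessary.

## A Appendix

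### A.1 Gaussian completion and the occupation density

**Lemma A.1** *Let $\Gamma>0$ be a non-random matrix.*

(i) *Let $M$ be a continuous vector martingale on $[s,T]$ with $M_s=0$. Let $\tau$ be the first time at which $\Gamma-\langle M\rangle_t$ is singular, or $T$ if there is none. If $\zeta_0$ is an independent standard Gaussian vector, then $M_\tau+(\Gamma-\langle M\rangle_\tau)^{1/2}\zeta_0$ is $\mathcal N(0,\Gamma)$ and independent of $\mathcal F_s$.*

(ii) *Fix $b$, and let $f=\theta^\top u$, where $u$ is a vector of Lipschitz functions vanishing outside $I$. Let $\mathcal I_t=\int_0^t(uu^\top/b^2)(y_s)ds$ be the observed information. For every statistic of the path there is a randomized statistic of $X\sim\mathcal N(\theta,\Gamma^{-1})$ such that, for all $\theta$, the total variation distance between their laws is at most $1-\mathbf P_\theta(\mathcal I_T<\Gamma)$.*

***Proof*** (i) The conditional characteristic function at $v$ equals $\exp(-v^\top\Gamma v/2)$ times

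$$\mathbf E\big[\exp(\mathrm iv^\top M_\tau+v^\top\langle M\rangle_\tau v/2)\,\big|\,\mathcal F_s\big].$$

The last factor is one, since the stopped exponential is a bounded martingale.

(ii) Put $M_t=\int_0^t(u/b^2)(y_s)(dy_s-\psi_0(y_s)ds)$, whose bracket is $\mathcal I_t$. Consider the experiment consisting of the path stopped at $\tau$ and a vector $\zeta$ with conditional law $\mathcal N((\Gamma-\mathcal I_\tau)\theta,\Gamma-\mathcal I_\tau)$. By Girsanov's theorem, its likelihood ratio with respect to $\theta=0$ is

$$\exp\big(\theta^\top(M_\tau+\zeta)-\theta^\top\Gamma\theta/2\big).$$

So $X=\Gamma^{-1}(M_\tau+\zeta)$ is sufficient, and by (i) its law is $\mathcal N(\theta,\Gamma^{-1})$. The stopped path can therefore be simulated from $X$ without knowing $\theta$. It coincides with the full path on $\{\mathcal I_T<\Gamma\}$. □

Let $\Lambda_t$ be the continuous occupation density, so that $\int_0^tg(y_s)ds=\int g\Lambda_t\,dx$. By $\mathbf A_1$), Itô's formula and the Burkholder inequality, for every $n\ge2$ and $h\le2$,

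$$\sup_t\mathbf E_\vartheta|y_t|^n\le C_n,\qquad\sup_t\mathbf E_\vartheta\sup_{s\le h}|y_{t+s}-y_t|^n\le C_nh^{n/2}.\tag{A.1}$$

**Lemma A.2** *For each $1\le t\le T$, the event $\sup_I|\Lambda_t-tp_\vartheta|\le\sqrt t\,T^{1/20}$ is overwhelming. Moreover, $\mathbf E_\vartheta\sup_I\Lambda_t\le Ct$.*

***Proof*** We use the classical martingale representation (Kutoyants 2004). Let $F$ be the distribution function of $p_\vartheta$, and put

$$R_x(y)=\frac{2(\mathbf 1_{\{y>x\}}-F(y))}{b^2(y)p_\vartheta(y)} .$$

By $\mathbf A_1$), $R_x(y)$ is bounded uniformly in $x\in I$ and $y\in\mathbb R$. The Itô–Tanaka formula gives

$$\frac{\Lambda_t(x)}{p_\vartheta(x)}-t=\int_{y_0}^{y_t}R_x(y)dy-Z(x),\qquad Z(x)=\int_0^t(R_xb)(y_s)\,dW_s .$$

Thus $\mathbf E|Z(x)|^n\le C_nt^{n/2}$ and $\mathbf E\Lambda_t^n(x)\le C_nt^n$. For $x<x'$ in $I$, the bracket of $Z(x)-Z(x')$ is at most $C\int_x^{x'}\Lambda_t$. Hence $\mathbf E|Z(x)-Z(x')|^n\le C_n(t|x-x'|)^{n/2}$. Kolmogorov's criterion gives $\mathbf E\sup_I|\Lambda_t-tp_\vartheta|^n\le C_nt^{n/2}$ for all $n>2$, which proves both claims. □

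### A.2 Proof of Proposition 3.1

*The diffusion coefficient.* By (A.1) and a union bound, on an overwhelming event $|y_t-y_s|\le T^{-2/5}$ whenever $s,t\le T$ and $|t-s|\le1/T$. Put $S=\psi_0+f$. Itô's formula gives

$$(y_{t_j}-y_{t_{j-1}})^2=\int_{t_{j-1}}^{t_j}\big(b^2(y_u)+2(y_u-\bar y_u)S(y_u)\big)du+2\int_{t_{j-1}}^{t_j}(y_u-\bar y_u)b(y_u)\,dW_u .$$

On that event, the first integral is $\delta(b^2(y_{t_{j-1}})+O(T^{-2/5}))$ whenever $y_{t_{j-1}}\in I$.

The stochastic integrals in the numerator of (3.1) add up to a variable with $L_n$-norm at most $C_n\sqrt{T_0\delta}\le C_nT^{-1/10}$. On an overwhelming event this sum is at most one in absolute value, for all cells.

The denominator is at least the time spent before $T_0$ in the middle third of the cell. By Lemma A.2 this is at least $cT^{7/15}$. So, on an overwhelming event,

$$\sup_I|\widehat a-b^2|\le CT^{-1/3}.\tag{A.2}$$

*The information matrices.* Define $G_{s,t}$ as $\widehat G_{s,t}$, with $b^2$ in place of $\widehat a$. For a unit vector $v$ let $g=(v^\top\phi)^2/b^2$. Since $\phi$ vanishes at the ends of $I$, the derivative $g'$ is Lipschitz on $\mathbb R$. The generator $\mathcal L$ of (1.1) satisfies $\int|\mathcal Lg|\,dx\le CD^2$. For $t\in\{T_0,T\}$, Itô's formula gives

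$$\int_0^t\big(g(y_u)-g(\bar y_u)\big)du=\int_0^t\eta(u)\big(\mathcal Lg(y_u)\,du+(g'b)(y_u)\,dW_u\big),$$

where $\eta(u)=t_j-u\le\delta$ on $[t_{j-1},t_j)$.

The first part is at most $C\delta D^2\sup_I\Lambda_t$ in absolute value. The second is a quadratic form in $v$, and the Frobenius norm of its matrix has $L_n$-norm at most $C_n\delta D^2\sqrt t$. Since $\delta D^2\le CT^{-2/5}$, Lemma A.2 shows that on an overwhelming event

$$\|G_{0,t}-t\mathbf H\|\le C\big(tT^{-2/5}+\sqrt t\,T^{1/20}\big).\tag{A.3}$$

Let $A_0$ be the event on which (A.2) holds and (A.3) holds for $t=T_0$. Let $A\subset A_0$ also require (A.3) for $t=T$. Since $w_*\le\mathbf H\le w^*$, in operator norm

$$T_1\widehat\Sigma=\mathbf H^{-1}+O(T^{-1/3})\ \text{ on }A_0,\qquad\widehat G_{T_0,T}/T_1=\mathbf H+O(T^{-1/3})\ \text{ on }A.\tag{A.4}$$

This proves (i). Moreover, let $\Gamma=T_1\mathbf H+C_1T^{3/5}\mathrm{Id}$ with a large constant $C_1$. Then $0<\Gamma-G_{T_0,T}\le CT^{3/5}$ on $A$.

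*The noise.* Apply Lemma A.1(i) to $M_t=\int_{T_0}^t(\phi/b)(\bar y_u)\,dW_u$, whose bracket is $G_{T_0,t}$. Put $\zeta=(\Gamma-\langle M\rangle_\tau)^{1/2}\zeta_0$ and $\xi=\Gamma^{-1/2}(M_\tau+\zeta)$. Write $\widehat G=\widehat G_{T_0,T}$. On $A$ we have $\tau=T$ and $e=e_1+e_2+e_3+e_4$, where

$$e_1=\widehat G^{-1}\int_{T_0}^T\frac\phi{\widehat a}(\bar y_u)\,z_u\,du,\qquad z_u=S(y_u)-(\psi_0+\Pi f)(\bar y_u),$$

$$e_2=\widehat G^{-1}\int_{T_0}^T\phi(\bar y_u)\Big(\frac{b(y_u)}{\widehat a(\bar y_u)}-\frac1{b(\bar y_u)}\Big)dW_u,$$

$$e_3=(\widehat G^{-1}\Gamma^{1/2}-\widehat\Sigma^{1/2})\xi,\qquad e_4=-\widehat G^{-1}\zeta .$$

The vector $e_1$ is a weighted least squares fit to $z$, so $|e_1|^2\le CT^{-1}\int_0^Tz_u^2du$ on $A$. The function $\Pi f$ is uniformly Lipschitz, because it vanishes at the ends of $I$ and $\|(\Pi f)''\|\le\|f''\|$. Hence $|z_u|\le|f-\Pi f|(y_u)+C|y_u-\bar y_u|$. By Lemma A.2 and (A.1),

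$$\mathbf E|e_1|^2\mathbf 1_A\le C(D^{-4}+\delta)\le C(T^{-6/5}+\delta).$$

For $e_2$ we use $|\phi|^2\le CD$, (A.2) and the Itô isometry on $A_0$. For $e_3$ we use (A.4) and the fact that the matrix square root is Lipschitz on matrices bounded away from zero. These give

$$\mathbf E(|e_2|^2+|e_3|^2)\mathbf 1_A\le CD\,T^{-5/3}\le CT^{-6/5}.$$

Finally, given the path and on $A$, the vector $e_4$ is centred Gaussian with covariance at most $CT^{-7/5}\mathrm{Id}$. So $\mathbf E|Ke_4|^2\mathbf 1_A\le C\nu_1T^{-7/5}$. This proves (ii). □

### A.3 Proof of Proposition 2.2

We use the computation of Pinsker (1980). For the ellipsoid $\sum a_j\theta_j^2\le r$ with $a_j\sim(\pi j/L)^{2k}$ and $\Sigma=\varepsilon^2\mathrm{Id}$, one has $\Psi\sim l_*(L\varepsilon^2)^\iota$ as $\varepsilon\to0$, and a diagonal filter attains this value. Write $w=w_\vartheta$.

Let the dictionary be complete. The set $\mathcal E_{\infty,k,r}$ lies in the periodic Sobolev ellipsoid, for which $L=|I|$. By the Riemann–Lebesgue lemma, $T$ times the noise variance of the $j$th trigonometric coefficient tends to $J/|I|$ as $j\to\infty$. The diagonal filter gives the upper bound.

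For the lower bound, partition $I$ into intervals $I_i$ and put $w_i=\max_{I_i}w$. The eigenvalues of the Sobolev form on $H_0^k(I_i)$ are asymptotic to $(\pi j/|I_i|)^{2k}$. By Lemma 2.1(i), $\Phi$ is additive over disjoint supports. Dividing $r$ in proportion to $|I_i|/w_i$ gives the lower bound $(1+o(1))\,l_*\big(\sum_i|I_i|/(w_iT)\big)^\iota$. It remains to refine the partition.

The cosines span the functions symmetric about the midpoint of $I$. By Lemma 2.1(i), we may replace $w$ by $\bar w(x)=(w(x)+w(x_0+x_1-x))/2$. The upper bound follows as before, with $L=|I|/2$. For the lower bound, symmetric extension from the left half of $I$, divided by $\sqrt2$, preserves the $L_2$, Sobolev and $\bar w$-weighted norms. So the previous lower bound applies on that half. Both bounds give $J=\frac12\int_I\bar w^{-1}dx$. □
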